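# A Necessary and Sufficient Condition for Strong-Robustness of Arbitrary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gao and Qi call a classifier strong-robust if it rarely separates two samples that an oracle considers close. They proposed a characterization by two topologies for almost everywhere continuous classifiers, and left the general case open. We first show that the two topologies cannot decide the question, even for a threshold classifier on an interval. We then prove a characterization that needs no continuity. A classifier is strong-robust exactly when, after a negligible set is deleted, it separates *no* pair of close samples. This holds for every measurable classifier and every data distribution if the oracle has finitely many normed features. More generally, it holds under one growth condition on the probability that two samples are close, and that condition cannot be weakened. We also find the optimal exponents at a fixed radius and the optimal dependence on the dimension. Finally, when the oracle's features have a density, a repaired topological criterion is correct if and only if that density is square-integrable.

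## 1 Introduction

Accurate classifiers can change their output under modifications that a person would not notice (Szegedy et al., 2013; Goodfellow et al., 2014). Whether a modification is noticeable depends on who is looking. Wang, Gao and Qi (2016), cited below as WGQ, therefore compare the learned classifier $f_1$ with an oracle $f_2$ that has its own features and its own distance.

Their main result, WGQ Theorem 4.4, states that an almost everywhere (a.e.) continuous classifier is strong-robust if and only if one of the two resulting topologies on the input space is finer than the other. Without continuity they give only a sufficient condition, and their footnote 10 asks for a necessary and sufficient one. Three questions arise:

- Which condition characterizes strong-robustness for arbitrary classifiers and distributions?
- How much worst-case protection does strong-robustness give at a fixed radius and in high dimension?
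- When is a comparison of topologies enough?

We answer them as follows:

- Section 2 shows that both directions of WGQ Theorem 4.4 fail as stated.
- Section 4 proves a two-sided inequality with best possible constants, derives the characterization (Theorem 4.3), and shows that its hypothesis is sharp.
- Section 5 gives the optimal quantitative forms and determines the densities for which a topological criterion is correct.

The proofs are in Section 7. Table 1 collects the notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $f_1,\ f_2$ | Classifier and oracle, with feature maps $g_1,g_2$ |
| $d_i'(x,x')$ | The pseudometric $d_i(g_i(x),g_i(x'))$ |
| $d(x,x')$ | $d_2'(x,x')$ if $f_2(x)=f_2(x')$, and $\infty$ otherwise |
| $\sigma_1(x,x')$ | The decision pseudometric $\mathbf 1[f_1(x)\ne f_1(x')]$ |
| $C(\delta)$ | Probability that two samples are $\delta$-close |
| $R(\delta)$ | Probability that $f_1$ separates a $\delta$-close pair |
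| $m_\delta$ | Law of either member of a $\delta$-close pair |
| $V(r,t)$ | $m_r$-mass that must be deleted to obtain margin $t$ |

## 2 Revisiting Strong-Robustness

### 2.1 Formulation

Let $(X,\mu)$ be a probability space and $Y$ a finite set of at least two labels. The maps $f_1,f_2:X\to Y$ and $g_i:X\to X_i$ are measurable, and each $(X_i,d_i)$ is a separable metric space. WGQ write $f_i=c_i\circ g_i$, and we call $c_i$ a *head*. We need this factorization only in Section 5.3. Elsewhere the oracle may be noisy, with its noise included as a coordinate of $X$.

The function $d$ of Table 1 satisfies the triangle inequality. A pair is *$s$-close* if $d(x,x')<s$. For independent $x,x'\sim\mu$ put

$$
\langle A,A'\rangle_s=\mathbb P\big(x\in A,\ x'\in A',\ d(x,x')<s\big),\qquad C(s)=\langle X,X\rangle_s ,
$$

$$
D(s)=\mathbb P\big(f_1(x)\ne f_1(x'),\ d(x,x')<s\big),\qquad R(s)=\frac{D(s)}{C(s)},\qquad m_s(E)=\frac{\langle E,X\rangle_s}{C(s)} .
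$$

Separability gives $C(s)>0$ for all $s>0$.

**Definition 2.1** (after WGQ Definition 4.1). *The classifier $f_1$ is $\{\delta,\eta\}$-strong-robust if $R(\delta)<\eta$. It is strong-robust if $R(\delta)\to0$ as $\delta\to0$.*

This fixes two points that WGQ leave implicit. They do not name the law of the pair, and independent sampling is what their Eq. (13.4) computes on finite spaces. They also treat $\delta$ and $\eta$ as unspecified small constants. We give results both for fixed constants and in the limit.

### 2.2 Two Topologies Cannot Determine Strong-Robustness

**Proposition 2.2.**

*(a) Let $\mu$ be uniform on $[-1,1]$, and let $g_1(x)=x$, $f_1=\mathbf 1[x>0]$ and $f_2=\mathbf 1[x>1/2]$. If $g_2(x)=x$, then $f_1$ is strong-robust. If $g_2(x)=x^3$, then $R(\delta)>1/9$ for every $\delta\le1/4$.*

*(b) There is an a.e. continuous classifier with $R\equiv0$ for which neither of the topologies of $d_1'$ and $d_2'$ contains the other.*

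*Proof.* See Section 7.1. □

In (a) the classifier is continuous except at one point, and all the metrics are uniformly equivalent. So no condition on $\mu$, $f_1$, $f_2$ and the two topologies characterizes strong-robustness. The step of the earlier argument that fails here is the passage from a.e. continuity to a conditional probability of zero (WGQ Eq. (8.1)). Close pairs can concentrate near a null set.

## 3 Background: Margins and Random Perturbations

**Deleting points to obtain a margin.** Gottlieb et al. (2014) and Yang et al. (2020) delete a vertex cover of the close, differently labelled pairs in a sample. Głuch and Urbanke (2020) call the population version the separation function. They identify it with the optimal adversarial risk in Euclidean space, and they build robust classifiers when it is small. Our $V$ is this function, computed for the labels of $f_1$ and the measure $m_r$. These works take separation as the input. We derive it from the average-case quantity $R$.

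**Robustness to random perturbations.** Neeman (2014) shows that a Euclidean set of small noise sensitivity is close to a set of small surface area. Bungert et al. (2023) study probabilistic robustness through nonlocal perimeters and their Euclidean limits. Our characterization requires neither Euclidean structure nor a density.

**Tools.** The proof of Theorem 4.2 adapts the random ordering of Calinescu et al. (2005), as analysed by Mendel and Naor (2007). In our version a point is discarded only because of a sample that *disagrees* with it, which makes the loss proportional to $R$. Lemma 7.1 is a bilinear form of the distribution-free small-ball comparisons of Alon and Yuster (1995) and Li and Madiman (2019), and we claim no novelty for it.

## 4 Characterizing Strong-Robustness

### 4.1 Essentially Finer Oracles

WGQ express their condition as the implication $d_2'<\delta_2\Rightarrow d_1'<\delta_1$ (their Eq. (4.6)). We keep an implication of this form but allow an exceptional set. Let $\sigma$ be any jointly measurable pseudometric on $X$. The choice $\sigma=\sigma_1$ describes the decisions of the classifier, and $\sigma=d_1'$ describes its representation.

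**Definition 4.1.** *A measurable set $E$ is a $(t,\epsilon)$-cover if*

$$
\forall x,x'\in X\setminus E:\qquad d(x,x')<t\ \Longrightarrow\ \sigma(x,x')<\epsilon .
$$

*Let $V_\epsilon(r,t)$ be the infimum of $m_r(E)$ over these covers, and let*

$$
R_\epsilon(s)=\mathbb P\big(\sigma(x,x')\ge\epsilon \mid d(x,x')<s\big).
$$

*The oracle is **essentially finer** than $\sigma$ if $V_\epsilon(\delta,\delta)\to0$ as $\delta\to0$ for every $\epsilon>0$.*

For $\sigma=\sigma_1$, none of these objects depends on $\epsilon\in(0,1]$, and $R_\epsilon=R$. In that case we speak of $t$-covers and write $V(r,t)$ and $V(\delta)=V(\delta,\delta)$.

### 4.2 An Essentially Finer Oracle Is Sufficient and Necessary

The first theorem needs no assumption beyond those of Section 2.1.

**Theorem 4.2.** *For all $\delta,r,t,\epsilon>0$,*

$$
R_\epsilon(\delta)\le 2V_\epsilon(\delta,\delta),\qquad V_{2\epsilon}(r,t)\le\frac{C(r+t)}{C(r)}\,R_\epsilon(r+t). \tag{4.1}
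$$

*In particular, every classifier satisfies*

$$
\tfrac12R(\delta)\ \le\ V(\delta)\ \le\ \frac{C(2\delta)}{C(\delta)}\,R(2\delta). \tag{4.2}
$$

*Neither inequality in (4.2) can be improved by a constant factor.*

*Proof.* See Section 7.2. □

We say that $C$ has *bounded growth* if $\limsup_{\delta\to0}C(2\delta)/C(\delta)<\infty$. This condition does not involve the classifier.

**Theorem 4.3 (main theorem).** *Suppose that $C$ has bounded growth.*

*(a) A measurable classifier $f_1$ is strong-robust if and only if the oracle is essentially finer than $\sigma_1$.*

*(b) More generally, $R_\epsilon(\delta)\to0$ for every $\epsilon>0$ if and only if the oracle is essentially finer than $\sigma$.*

*Bounded growth holds for every $\mu$, $g_2$ and $f_2$ whenever $X_2$ is a finite-dimensional normed space or, more generally, a doubling metric space.*

*Proof.* See Section 7.3. □

The distribution may be singular, the classifier may be discontinuous everywhere, and $X_1$ may have infinite dimension. Part (a) thus answers the question of WGQ for all oracles of bounded growth.

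Independent pairs look like a weak attack, but the theorem shows that they control much stronger ones. Suppose an attacker receives $x\sim m_\delta$ and, knowing $f_1$, returns any $\delta$-close $x'$ whose law is at most $Mm_\delta$. A successful attack has an endpoint in every $\delta$-cover. Its probability is therefore at most $(1+M)V(\delta)$. Some restriction on the law of $x'$ is unavoidable, because changing $f_1$ on a null set does not change $R$.

### 4.3 Bounded Growth Cannot Be Weakened

Take any function $C$ of unbounded growth that comes from a bounded distribution in a Banach space. Up to constant factors, it is also the function $C$ of a counterexample.

**Theorem 4.4.** *Let $Z$ be a separable Banach space and $\nu_0$ a Borel probability measure on $Z$ with bounded support. Suppose that*

$$C_0(u)=(\nu_0\otimes\nu_0)\{\|z-z'\|<u\}$$

*does not have bounded growth. Then there are a distribution on a set $X\subset Z$ and a locally constant binary classifier on $X$ such that, with $g_1=g_2$ the inclusion and $f_2$ constant,*

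$$
\tfrac19C_0\le C\le15C_0\ \text{ on }(0,1],\qquad \lim_{\delta\to0}R(\delta)=0,\qquad \limsup_{\delta\to0}V(\delta)\ge\tfrac1{15}.
$$

*Every infinite-dimensional $Z$ carries such a $\nu_0$. Hence the equivalence in Theorem 4.3(a) holds for all distributions on $Z$ if and only if $\dim Z<\infty$.*

*Proof.* See Section 7.4. □

## 5 Towards a Quantitative Understanding

### 5.1 Twice the Radius Is the Threshold for a Linear Bound

Inequality (4.2) uses strong-robustness at radius $2\delta$ to obtain margin $\delta$. The next theorem describes every other radius. Fix a normed space $X_2$ of finite dimension $n\ge2$ and a number $\lambda>0$. Let $\Phi_\lambda(\eta)$ be the supremum of $V(\delta)$ over all distributions, classifiers and oracles with feature space $X_2$ that satisfy $R(\lambda\delta)\le\eta$. By scaling, it does not depend on $\delta$.

**Theorem 5.1.** *As $\eta\to0$, up to factors depending only on $n$ and $\lambda$,*

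$$
\Phi_\lambda(\eta)\asymp\begin{cases}1,&\lambda\le1,\\ \sqrt\eta,&1<\lambda<2,\\ \eta,&\lambda\ge2.\end{cases}
$$

*Proof.* See Section 7.5. □

### 5.2 The Optimal Margin in High Dimension

In dimension $n$ the ratio in (4.2) can be exponential in $n$. Asking for a smaller margin removes this loss.

**Theorem 5.2.** *Let $n\ge2$ and $0<t\le\delta$.*

*(a) Let $X_2$ be an $n$-dimensional normed space, and suppose $R(s)\le\eta$ for all $s\in(\delta,2\delta]$. Then $V(r,t)\le e^{6nt/\delta}\eta$ for some $r\in[\delta,2\delta)$.*

*(b) For $X_2=\ell_1^n$ there is an example with $R(s)\le2e^{-nt/(8\delta)}$ for all $s\le2\delta$, and $V(r,t)=1/2$ for all $r>0$.*

*Proof.* See Section 7.6. □

Let $\eta<1/4$. By (a), deleting mass $\sqrt\eta$ gives margin $\delta\min\{1,\ln(1/\eta)/(12n)\}$. By (b), a margin $t\le\delta$ with $t\ge8\delta\ln(2/\eta)/n$ can cost half of the mass. So among margins up to $\delta$, the best one guaranteed for all $n$-dimensional norms has order

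$$
\delta\,\min\Big\{1,\frac{\ln(1/\eta)}{n}\Big\}.
$$

### 5.3 Topology Decides Exactly When the Density Is Square-Integrable

We say that $d_2'$ is **Lusin-finer** than $\sigma$ if the following holds. For every $\epsilon>0$ there is a measurable $G$ with $\mu(G)>1-\epsilon$ on which the relative topology of $d_2'$ contains that of $\sigma$. This condition involves only $\mu$ and the two topologies.

**Theorem 5.3.** *Let $X_2=\mathbb R^n$ with any norm, let $f_2=c_2\circ g_2$ with $c_2$ Borel, and suppose that $g_2(x)$ has a density $\rho$. Put $p_y(z)=\mathbb P(f_1(x)=y\mid g_2(x)=z)$.*

*(a) If $\rho\in L^2$, then every measurable classifier satisfies*

$$
\lim_{\delta\to0}R(\delta)=\frac{\int\rho^2\,\big(1-\sum_yp_y^2\big)}{\int\rho^2}. \tag{5.1}
$$

*Moreover, the following are equivalent: $f_1$ is strong-robust; $f_1$ is almost surely a Borel function of $g_2$; $d_2'$ is Lusin-finer than $\sigma_1$.*

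*(b) If $\rho\in L^2$, then $c_1\circ g_1$ is strong-robust for every Borel head $c_1$ if and only if $d_2'$ is Lusin-finer than $d_1'$.*

*(c) If $\rho\notin L^2$, both criteria fail: with $g_1=g_2$, some Borel head has $\limsup_{\delta\to0}R(\delta)\ge1/2$. In addition, if any classifier is not almost surely a function of $g_2$, then some strong-robust classifier is not.*

*Proof.* See Section 7.7. □

Part (b) is a correct form of the thesis of WGQ that the representation decides robustness. Formula (5.1) gives the exact cost of unnecessary features. They do harm precisely when the decision still depends on them after the oracle's features are known.

## 6 Conclusion

Under bounded growth, strong-robustness is equivalent to exact robustness outside a negligible set, for every measurable classifier. The growth condition, the constants in (4.2), the exponents and the dependence on the dimension are sharp. Two questions remain. Theorem 5.2 is optimal over all norms, and we have not determined the best margin for each individual norm. For oracles of unbounded growth, Theorem 4.4 shows that a different condition is needed.

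## 7 Appendix: Proofs

In every example below, $g_2$ is the inclusion and $f_2$ is constant unless we say otherwise.

### 7.1 Proof of Proposition 2.2

(a) For $g_2(x)=x$ we have $D(\delta)=O(\delta^2)$ and $C(\delta)\asymp\delta$, so $R(\delta)\to0$.

Now let $g_2(x)=x^3$ and $a=(\delta/2)^{1/3}\le1/2$. A pair with one point in $(-a,0)$ and the other in $(0,a)$ is $\delta$-close and separated by $f_1$. Hence $D(\delta)\ge a^2/2=2^{-5/3}\delta^{2/3}$.

By scaling, $C(\delta)\le A\delta^{2/3}/4$, where $A$ is the area of $\{(u,v)\in\mathbb R^2:|u^3-v^3|<1\}$. The part with $|u|\le1$ has area at most $4\cdot2^{1/3}$. Since $|u^3-v^3|\ge\frac34u^2|u-v|$, the rest has area at most $2\int_1^\infty\frac{8}{3u^2}\,du=\frac{16}3$. Thus $A<10.4$ and $R(\delta)\ge2^{1/3}/A>1/9$.

(b) Take $\mu$ uniform on $[-1,1]^3$, with $g_1(x)=(x_1,x_2)$, $g_2(x)=(x_1,x_3)$ and $f_1=f_2=\mathbf 1[x_1>0]$. □

### 7.2 Proof of Theorem 4.2

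Let $E$ be a $(\delta,\epsilon)$-cover. A $\delta$-close pair with $\sigma\ge\epsilon$ has an endpoint in $E$. Each endpoint of a random close pair has law $m_\delta$, so $R_\epsilon(\delta)\le2m_\delta(E)$.

For the second inequality, define for each $x$ the disjoint sets

$$
F(x)=\{w:d(x,w)<r,\ \sigma(x,w)<\epsilon\},\qquad H(x)=\{w:d(x,w)<r+t,\ \sigma(x,w)\ge\epsilon\}.
$$

Their union contains $B(x,r)=\{w:d(x,w)<r\}$. Draw $w_1,w_2,\dots$ independently from $\mu$, and let $T(x)$ be the first $i$ with $w_i\in F(x)\cup H(x)$. *Keep* $x$ if $T(x)<\infty$ and $w_{T(x)}\in F(x)$. Let $E$ be the set of points that are not kept. Membership in $E$ is jointly measurable in $x$ and the sequence.

*The set $E$ is always a $(t,2\epsilon)$-cover.* Let $x,x'$ be kept, with $d(x,x')<t$ and $T(x)\le T(x')$. Put $w=w_{T(x)}\in F(x)$, so that $d(x',w)<r+t$. We have $w\notin H(x')$. If $T(x)<T(x')$, this follows from the minimality of $T(x')$. If the two indices are equal, it follows because $x'$ is kept. Therefore $\sigma(x',w)<\epsilon$, and $\sigma(x,x')<2\epsilon$.

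*The set $E$ is small on average.* If $\mu(B(x,r))>0$, then

$$
\mathbb P(x\in E)=\frac{\mu(H(x))}{\mu(F(x))+\mu(H(x))}\le\frac{\mu(H(x))}{\mu(B(x,r))}.
$$

By Fubini's theorem,

$$\mathbb E\langle E,X\rangle_r=\int\mu(B(x,r))\,\mathbb P(x\in E)\,d\mu(x)\le\int\mu(H(x))\,d\mu(x).$$

Hence some realization of $E$ satisfies

$$
\langle E,X\rangle_r\le C(r+t)R_\epsilon(r+t). \tag{7.1}
$$

Dividing by $C(r)$ proves (4.1). Taking $\sigma=\sigma_1$, $\epsilon=1/2$ and $r=t=\delta$ gives (4.2).

For sharpness, take two differently labelled points at distance $\delta/2$, with masses $a\le1/2$ and $1-a$. Then $V(\delta)=a$, and for $s\ge\delta$ we have $C(s)=1$ and $R(s)=2a(1-a)$. The left inequality of (4.2) is asymptotically tight as $a\to0$. The right one is an equality at $a=1/2$. □

### 7.3 Proof of Theorem 4.3

**Lemma 7.1.** *If $X_2$ is an $n$-dimensional normed space, then for all measurable $A,A'$ and all $r,s>0$,*

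$$
\langle A,A'\rangle_s\le K\sqrt{\langle A,A\rangle_r\,\langle A',A'\rangle_r},\qquad K=(5+4s/r)^n .
$$

*In particular, $C(2\delta)\le13^nC(\delta)$. In a doubling space the displayed inequality holds with $K$ depending only on $s/r$ and the doubling constant.*

*Proof.* Choose a maximal set $\{z_i\}\subset X_2$ with pairwise distances at least $r/2$. Partition $X_2$ into Borel cells $Q_i$, each contained in the open ball of radius $r/2$ about $z_i$. Write $i\sim j$ if $d_2(z_i,z_j)<s+r$.

The open balls of radius $r/4$ about the $z_j$ are disjoint. Comparing volumes shows that each $i$ has at most $K$ neighbours, itself included. In a doubling space, cover the ball of radius $s+r$ by a bounded number of balls of radius at most $r/5$. Each of them contains at most one $z_j$.

Let $a_{iy}=\mu(A\cap g_2^{-1}(Q_i)\cap f_2^{-1}(y))$, and define $a'_{iy}$ in the same way from $A'$. Two points with the same cell and the same oracle label are $r$-close. Hence $\sum a_{iy}^2\le\langle A,A\rangle_r$, and likewise for $A'$. By Cauchy–Schwarz,

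$$
\langle A,A'\rangle_s\le\sum_y\sum_{i\sim j}a_{iy}a'_{jy}\le K\Big(\sum a_{iy}^2\Big)^{1/2}\Big(\sum (a'_{jy})^2\Big)^{1/2}.\qquad\square
$$

The lemma proves the last assertion of the theorem. If the oracle is essentially finer than $\sigma$, the first inequality of (4.1) gives $R_\epsilon(\delta)\to0$. Conversely, bounded growth and the second inequality give $V_{2\epsilon}(\delta,\delta)=O(R_\epsilon(2\delta))$. This proves (b), and (a) is the case $\sigma=\sigma_1$. □

### 7.4 Proof of Theorem 4.4

In the next two lemmas, $Z$ is an infinite-dimensional separable Banach space, $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $q=6/5$.

**Lemma 7.2.** *For every $\gamma>0$ there is a random vector $\xi\in Z$ with $\|\xi\|\le\gamma$ such that $\mathbb P(\|\xi-z\|<u)\le\psi(u)$ for all $z\in Z$ and $0<u\le\gamma/8$.*

*Proof.* Riesz's lemma gives infinitely many unit vectors at pairwise distances at least $1/2$. Let the $\xi_i$ be independent, with $\xi_i$ uniform on $M_i\ge1/\psi(\gamma2^{-i-3})$ of these vectors. Put $\xi=\sum_{i\ge1}\gamma2^{-i}\xi_i$.

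Given $u$, choose $i\ge1$ with $\gamma2^{-i-3}<u\le\gamma2^{-i-2}$. Conditionally on the other summands, at most one value of $\xi_i$ gives $\|\xi-z\|<u$. The probability is therefore at most $1/M_i\le\psi(u)$. □

**Lemma 7.3.** *For $0<s'<s$ there are a probability measure $\kappa$ on $Z$ and a vector $h$ with $\|h\|<s$ that have the following properties. The support of $\kappa$ has diameter less than $s$ and lies at positive distance from its translate by $h$. For independent $z,z'\sim\kappa$,*

$$
\mathbb P(\|z-z'\|<u)\le\psi(u)\quad(u\le s'),\qquad \mathbb P(\|z-z'+h\|<u)\le\psi(u)\quad(u\le qs).
$$

*Proof.* Choose $\ell$ with $\max\{s',24s/25\}<\ell<s$. Then choose $0<\gamma<\ell/4$ so small that

$$
s'<\ell-3\gamma,\qquad \ell+3\gamma<s,\qquad 5\ell/4-3\gamma>qs .
$$

Fix an integer $N\ge\max\{2,1/\psi(\gamma/8)\}$. In Euclidean space, take a regular simplex with $N$ vertices and side $\ell$, and a vector of length $3\ell/4$ orthogonal to it.

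By Dvoretzky's theorem (1961), every finite-dimensional Euclidean space embeds linearly in $Z$ with distortion arbitrarily close to $1$. So there are $v_1,\dots,v_N,h\in Z$ such that, for $i\ne j$, the norms $\|v_i-v_j\|$, $\|h\|$ and $\|v_i-v_j+h\|$ are within $\gamma$ of $\ell$, $3\ell/4$ and $5\ell/4$ respectively.

Let $\kappa$ be the law of $v_I+\xi$, where $I$ is uniform and independent of the vector $\xi$ of Lemma 7.2. Its support has diameter at most $\ell+3\gamma$, and its distance from its translate is at least $3\ell/4-3\gamma>0$.

In the stated ranges of $u$, each of the two events forces $I=I'$. If $u>\gamma/8$, its probability is at most $1/N\le\psi(u)$. If $u\le\gamma/8$, apply Lemma 7.2 conditionally on $I,I'$ and $\xi'$. □

**Choice of scales.** By Lemma 7.1, the space $Z$ of the theorem has infinite dimension. Since $q^4>2$, the ratio $C_0(qu)/C_0(u)$ is unbounded as $u\to0$. Choose $s_k\downarrow0$ with

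$$
qs_1\le1,\qquad qs_{k+1}\le s_k,\qquad C_0(qs_k)\ge4^kC_0(s_k).
$$

Put $b_k=C_0(s_k)^{1/2}$. Then $b_k\le2^{-k}$ and $b_{k+1}^2\le b_k^2/2$. Since $C_0$ is left-continuous, there is $s_k'\in(0,s_k)$ with $C_0(s_k')\ge b_k^2/2$.

**Construction.** Apply Lemma 7.3 to $s_k'<s_k$ with $\psi(u)=uC_0(u)$, obtaining $\kappa_k$ and $h_k$. Block $k$ consists of two layers: $\kappa_k$ with label $0$, and its translate $\kappa_k'$ by $h_k$ with label $1$.

Translate the blocks so that they lie at distance more than $1$ from each other and from the support of $\nu_0$. Give that support label $0$. Let $X$ be the union of all the supports. The classifier is locally constant on $X$.

We compute with the measure $\nu_0+\sum_kb_k(\kappa_k+\kappa_k')$, whose total mass lies in $[1,3]$. Normalizing it leaves $R$ and $V$ unchanged and divides $C$ by a number in $[1,9]$.

**Estimates.** For $u\le1$, close pairs with different labels have mass

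$$
D(u)\le2\psi(u)+2\sum_{k:\,qs_k<u}b_k^2\le2C_0(u)\Big(u+\sum_{k:\,qs_k<u}4^{-k}\Big).
$$

This is at most $4C_0(u)$, and it is $o(C_0(u))$ as $u\to0$. Close pairs within a layer have total mass at most

$$
2\psi(u)+2\sum_{k:\,s_k'<u}b_k^2\le10\,C_0(u).
$$

Indeed, the first term of the sum is at most $2C_0(u)$, and each later term is at most half the preceding one. Hence $C_0\le C\le15C_0$ on $(0,1]$ before normalization, and $R(u)\to0$.

An $s_k$-cover $E$ contains $z$ or $z+h_k$ for every $z$ in the first layer of block $k$. It therefore has mass at least $b_k$ in that block. Each point of the block is $s_k$-close to its whole layer, so $\langle E,X\rangle_{s_k}\ge b_k^2=C_0(s_k)$. Thus $V(s_k)\ge1/15$.

**Existence of $\nu_0$.** Take the law given by Lemma 7.2 with $\psi(u)=e^{-1/u}$. Then $C_0(u)\le e^{-1/u}$ for small $u$, whereas bounded growth would imply a polynomial lower bound. □

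### 7.5 Proof of Theorem 5.1

We may take $\delta=1$.

**Case $\lambda\ge2$.** By (4.2) and Lemma 7.1,

$$V(1)\le D(\lambda)/C(1)\le(5+4\lambda)^nR(\lambda).$$

The two-point example of Section 7.2 with $a=\eta/2$ gives the lower bound.

**Case $1<\lambda<2$.** Put $r=\lambda-1<1$. By (7.1) there is a $1$-cover $E$ with $\langle E,E\rangle_r\le\langle E,X\rangle_r\le D(\lambda)$. Lemma 7.1 and the bound $C(\lambda)\le13^nC(1)$ give

$$
\langle E,X\rangle_1\le(5+4/r)^n\sqrt{D(\lambda)C(r)}\le(5+4/r)^n\,13^{n/2}\,C(1)\sqrt{R(\lambda)} .
$$

For the lower bound, place four points on a line with spacing $\lambda/2$. Give them masses $\frac12-a,\ a,\ a,\ \frac12-a$ and labels $0,0,1,1$. At both radii $1$ and $\lambda$, the close pairs are exactly the equal or adjacent ones. Thus $D(\lambda)=2a^2$ and $C(\lambda)\ge1/4$, so $R(\lambda)\le8a^2$. Every $1$-cover contains a middle point, whose $m_1$-mass is at least $a/2$. Take $a=\sqrt{\eta/8}$.

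**Case $\lambda\le1$.** The upper bound is trivial. Fix an auxiliary inner product, and let $e$ be a point of the closed unit ball of $X_2$ with largest Euclidean length. Then $\|e\|=1$. Let $v$ be orthogonal to $e$, with $\|v\|=1$. By maximality, $\|e+uv\|>1$ for all $u\ne0$.

Put mass $1/2$ uniformly on each of the segments $S=\{uv:0\le u\le\lambda/2\}$ and $S+(1-\gamma)e$, and give the segments different labels. Pairs within a segment are always $\lambda$-close. By dominated convergence, the probability that a pair from different segments is $\lambda$-close tends to $0$ as $\gamma\downarrow0$. So $R(\lambda)\to0$.

Every $1$-cover contains $z$ or $z+(1-\gamma)e$ for each $z\in S$, and so has $\mu$-mass at least $1/2$. Every point is $1$-close to its whole segment. Hence $V(1)\ge1/4$. □

### 7.6 Proof of Theorem 5.2

(a) Let $j=\lfloor\delta/t\rfloor\ge\delta/(2t)$. The ratios $C(r+t)/C(r)$ for $r=\delta,\delta+t,\dots,\delta+(j-1)t$ have product at most $C(2\delta)/C(\delta)\le13^n$. One of them is therefore at most $13^{n/j}\le e^{6nt/\delta}$. Apply (4.1) at that $r$.

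(b) Let $\mu$ be uniform on $[0,4\delta]^{n-1}\times\{0,t/2\}$, and give the two layers different labels. Exchanging the layers is an isometry that preserves $\mu$, so it preserves every $m_r$. A $t$-cover and its image under this exchange together contain every point, and a single layer is a $t$-cover. Hence $V(r,t)=1/2$.

For independent uniform $z,z'$ in the cube, put $\phi(s)=\mathbb P(\|z-z'\|_1<s)$. When $\|h\|_1\le2\delta$, the density of $z-z'$ at $h$ is

$$(4\delta)^{1-n}\prod_i\Big(1-\frac{|h_i|}{4\delta}\Big),$$

and the product lies in $[1/2,1]$. For $s\le2\delta$ we obtain

$$
R(s)\le\frac{\phi(s-t/2)}{\phi(s)}\le2\Big(1-\frac t{2s}\Big)_+^{n-1}\le2e^{-nt/(8\delta)}.\qquad\square
$$

### 7.7 Proof of Theorem 5.3

(a) Let $v_\delta$ be the volume of the ball of radius $\delta$ about the origin, and let $k_\delta$ be its indicator divided by $v_\delta$. For $\varphi\in L^2$ we have $k_\delta*\varphi\to\varphi$ in $L^2$. Writing $\rho_b=\rho\,\mathbf 1[c_2=b]$ for $b\in Y$, we get

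$$
\frac{C(\delta)}{v_\delta}=\sum_b\int\rho_b\,(k_\delta*\rho_b)\longrightarrow\int\rho^2, \tag{7.2}
$$

$$
\frac{C(\delta)-D(\delta)}{v_\delta}=\sum_{b,y}\int\rho_bp_y\,\big(k_\delta*(\rho_bp_y)\big)\longrightarrow\int\rho^2\sum_yp_y^2 .
$$

This proves (5.1). The limit is zero exactly when, for almost every $z$ with $\rho(z)>0$, some $p_y(z)$ equals $1$. That is, $f_1=c\circ g_2$ almost surely for a Borel $c$.

Given such a $c$, Lusin's theorem gives a closed set $F$ of probability more than $1-\epsilon$ such that $c|_F$ is continuous. On $G=g_2^{-1}(F)\cap\{f_1=c\circ g_2\}$, every label class is relatively $d_2'$-open. So $d_2'$ is Lusin-finer than $\sigma_1$.

Conversely, let $G_k$ witness the Lusin condition with $\epsilon=2^{-k}$. Each label class in $G_k$ has the form $G_k\cap g_2^{-1}(U)$ with $U$ open. Hence $f_1=c^{(k)}\circ g_2$ on $G_k$ for some Borel $c^{(k)}$. Identify $Y$ with a set of integers. By Borel–Cantelli, $f_1=(\limsup_kc^{(k)})\circ g_2$ almost surely.

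(b) Suppose $d_2'$ is Lusin-finer than $d_1'$, with witness $G$. Given $c_1$, Lusin's theorem gives a closed $F\subset X_1$ of probability more than $1-\epsilon$ such that $c_1|_F$ is continuous. The restriction of $c_1\circ g_1$ to $G\cap g_1^{-1}(F)$ is then $d_2'$-continuous, and (a) applies.

Conversely, let $(U_i)_{i\ge1}$ be a countable base of $X_1$, and apply (a) to the heads $\mathbf 1_{U_i}$. This gives sets $G_i$ with $\mu(G_i)>1-\epsilon2^{-i}$ in which $g_1^{-1}(U_i)$ is relatively $d_2'$-open. Their intersection is the required witness.

(c) Take $\rho$ to be Borel and finite everywhere, and let $L_M=\{\rho\le M\}$. Applying the computation (7.2) to $\min\{\rho,M\}$ and letting $M\to\infty$ shows that $C(\delta)/v_\delta\to\infty$. For each fixed $M$, it follows that

$$
m_\delta(g_2^{-1}(L_M))\le\frac{Mv_\delta}{C(\delta)}\longrightarrow0. \tag{7.3}
$$

Start with $M_1=1$. By (7.3) we can choose, in turn, $\delta_k<1/k$ and $M_{k+1}>M_k$ so that the disjoint sets $S_k=L_{M_{k+1}}\setminus L_{M_k}$ satisfy $m_{\delta_k}(g_2^{-1}(S_k))>1-1/k$.

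The two feature vectors of a random $\delta_k$-close pair are almost surely distinct. So we can cut $S_k$ into countably many Borel cells, small enough that both vectors lie in one cell with probability less than $1/k$. They then lie in distinct cells of $S_k$ with probability at least $1-3/k$.

Label the cells by independent fair coin tosses. By averaging, for some labelling the two vectors lie in $S_k$ and receive different labels with probability at least $(1-3/k)/2$. Use this labelling on each $S_k$, and a constant label elsewhere. The resulting Borel head has $\limsup_{\delta\to0} R(\delta)\ge1/2$.

Finally, suppose $f$ is not almost surely a function of $g_2$. Let $f^M$ equal $f$ on $g_2^{-1}(L_M)$ and a constant elsewhere. Since $f^M\to f$ pointwise, some $f^M$ is not almost surely a function of $g_2$. The set $g_2^{-1}(L_M)$ is a $\delta$-cover for $f^M$ at every $\delta$. By (7.3) and Theorem 4.2, $f^M$ is strong-robust. □
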